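\documentclass{article}
\usepackage{fullpage,amsmath,amssymb,amsthm}
\usepackage[linesnumbered,ruled,vlined]{algorithm2e}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newcommand{\REAL}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\op}{\mathrm{op}}
\newcommand{\WW}{\mathcal{W}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\rk}{rk}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\trace}{trace}
\DeclareMathOperator{\opt}{opt}
\DeclareMathOperator{\svd}{svd}

\title{$k$-PCA for Non-Euclidean Distances:\\ The Polynomial Time Approximation Threshold}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Given $n$ points in $\REAL^d$ and an integer $k\ge1$, we look for the $k$-dimensional subspace that minimizes the $\ell_z$ norm of the vector of $\ell_q$ distances to the points. The case $q=z=2$ is PCA. The case $q=z=1$ is its standard robust version, entrywise $\ell_1$ low-rank approximation.

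For every $1\le q<2$ we locate the polynomial-time approximation threshold at $k^{1/q-1/2}$. Approximation within $k^{1/q-1/2-\eps}$ is NP-hard under randomized reductions, for every $z$. This holds even if the output may have dimension $(1+c)k$, for an absolute constant $c>0$. Conversely, a deterministic algorithm attains $O(k^{1/q-1/2})$. Its output has dimension $k$ when $z=2$, and dimension $(1+\delta)k$, for any fixed $\delta>0$, when $1\le z<2$. For squared distances we also obtain the factor $O(\sqrt k)$ in \emph{every} norm, so the Manhattan norm has the worst possible exponent.
\end{abstract}

\section{Introduction}\label{intro}
Let the input points be the rows of $A\in\REAL^{n\times d}$. For a matrix $B$ with rows $B_{i*}$, define
\begin{equation}\label{problem}
\norm{B}_{q,z}:=\big\lVert(\norm{B_{i*}}_q)_{i}\big\rVert_z,
\qquad
\opt_{q,z}(A,k):=\min_{\rank L\le k}\norm{A-L}_{q,z}.
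\end{equation}
The row space of an optimal $L$ is the subspace that best fits the points, when each distance is measured in $\ell_q$ and the distances are aggregated in $\ell_z$. Taking $z<2$ limits the influence of corrupted points. Taking $q<2$ limits the influence of corrupted coordinates, which may occur in every point. Throughout, $k$ is part of the input.

Greenhut and Feldman~\cite{GF} gave a deterministic $\sqrt d$-approximation for the $k$-subspace median, $(q,z)=(2,1)$. They suggested that similar results should hold for other mixed norms. We determine how far such results can go when $q<2$.

\paragraph{Why is it hard?} For the entrywise $\ell_1$ norm, the factor $\sqrt k$ has been a recurring obstacle. A subspace spanned by $k^{O(1)}$ input columns cannot achieve $k^{1/2-\eps}$~\cite{SWZ}. That bound concerns only one family of algorithms. To bound all algorithms, one needs instances that can be repaired by changing one entry per row, and that cannot be told apart from instances whose every repair is spread over the whole matrix.

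\paragraph{Extra dimensions.} Many algorithms in this area return rank larger than $k$, while being compared with the rank-$k$ optimum. We therefore keep track of both the factor and the output rank. Our question is the following.

\medskip\noindent\textbf{What is the smallest approximation factor for Problem~\eqref{problem} that is attainable in polynomial time, with output rank $k$ or close to $k$?}

\section{Related Work}
\paragraph{The case $q=2$.} For fixed $z>2$ there is a constant-factor approximation~\cite{DTV}. For $z<2$ the problem is NP-hard~\cite{CW}. Bhattiprolu~\cite{Bh} recently proved almost polynomial hardness for the $\ell_1\to\ell_2$ distortion of a subspace, assuming that NP has no randomized quasi-polynomial time algorithms. That problem is a special case of $z=1$, $k=d-1$.

\paragraph{The case $q=z<2$.} The first provable polynomial-time algorithms have factors $(k\log(nd))^{O(1)}$ \cite{SWZ,CGK}. Mahankali and Woodruff~\cite{MW} gave randomized algorithms with factor $k^{O(1)}$ at rank $k$, and with factor $\tilde O(k^{1/q-1/2})$ at rank $\tilde O(k)\log d$. Here $\tilde O$ hides powers of $\log k$. Jiang et al.~\cite{JLL} reduce entrywise problems to Euclidean ones by random sketches. For constant $k$ there is a $(1+\eps)$-approximation~\cite{Ban}.

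\paragraph{The case $q=z>2$.} See~\cite{WY,ABH}. We do not treat this range.

\paragraph{Hardness for $q=z<2$.} The exact $\ell_1$ problem is NP-hard already for $k=1$~\cite{GV}. Factors $1+1/\mathrm{polylog}(nd)$ are excluded by the Exponential Time Hypothesis~\cite{SWZ}. For $1<q<2$, constant factors are excluded by the Small Set Expansion Hypothesis~\cite{Ban}. None of these results gives a polynomial factor.

\section{Our Contribution}
We prove the following three results.
\begin{enumerate}
\item \textbf{Hardness} (Theorem~\ref{hard}). Fix $q\in[1,2)$, $z\in[1,\infty]$ and $\eps>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, no polynomial-time algorithm attains the factor $k^{1/q-1/2-\eps}$, even with output rank $(1+c)k$. The constant $c>0$ is absolute.
\item \textbf{A matching algorithm} (Theorems~\ref{correct} and~\ref{time}). For $q,z\in[1,2]$ and $0\le r<k$, a deterministic polynomial-time algorithm returns rank at most $k+r$, with factor
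\[
500\,k^{1/q-1/2}\Big(\frac{k}{r+1}\Big)^{1/z-1/2}.
\]
\item \textbf{Every norm} (Theorem~\ref{anynorm}). For $z=2$, with $\ell_q$ replaced by an arbitrary norm, a deterministic polynomial-time algorithm attains $20\sqrt k$ at rank $k$.
\end{enumerate}
The exponent is thus exactly $1/q-1/2$ for squared distances at rank $k$. It is the same for entrywise $\ell_q$ approximation at rank $(1+\delta)k$, for every fixed $0<\delta\le c$; see Corollary~\ref{main}.

\paragraph{What remains open.} For $z<2$ and rank exactly $k$ our bounds do not meet. For the entrywise $\ell_1$ norm they are $k^{1/2-\eps}$ and $O(k)$. Our lower bound does not cover $q=2$, or output ranks above $(1+c)k$.

\paragraph{Novelty.} The lower bound rests on one fact. Among matrices of small entrywise $\ell_1$ norm, essentially only the scalar matrices leave a random subspace nearly invariant. We use this to force every cheap error matrix to be scalar on each of $N$ blocks, up to low rank. The $N$ scalars then serve as the variables of an NP-hard problem. The constant gap of the PCP theorem becomes the gap in the \emph{rank}. The polynomial gap in the \emph{cost} comes from counting: a $d\times d$ identity matrix has $\ell_1$ norm $d$, and a union bound covers all matrices of $\ell_1$ norm up to $d^{3/2-\eps}$.

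The algorithm consists of two weighted SVDs. Lewis weights~\cite{Lewis,CP} are the standard tool here, as in~\cite{SWZ,MW}, but they belong to a low-rank matrix that is not known in advance. We find a suitable substitute for that matrix by solving one convex program.

\section{Notation and Definitions}
Let $[n]:=\{1,\dots,n\}$, and let $p'$ be the conjugate exponent of $p$. The singular values of $B$ are $\sigma_1(B)\ge\sigma_2(B)\ge\cdots$, and their $\ell_p$ norm is $\norm{B}_{S_p}$. The operator and Frobenius norms are $\norm{B}_\op$ and $\norm B_F$. The SVD truncated to rank $m$ is $[B]_m$. We freely use the singular value inequalities of Weyl and Mirsky~\cite{Bhatia}. Put
\[
a:=\frac1z-\frac12,\qquad b:=\frac1q-\frac12 .
\]
Until Section~\ref{hardness} we assume $q,z\in[1,2]$, so that $a,b\in[0,1/2]$.

A \emph{weight vector} has positive entries whose sum is at most $1$. Let $\WW_n$ be the set of weight vectors in $\REAL^n$ whose entries are at least $1/(2n)$. For weight vectors $u\in\REAL^n$ and $v\in\REAL^d$, define
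\[
B_{u,v}:=\diag(u)^{-a}B\diag(v)^{-b},\qquad
\svd(B,u,v,m):=\diag(u)^{a}\,[B_{u,v}]_m\diag(v)^{b}.
\]
H\"older's inequality gives
\begin{equation}\label{holder}
\norm{x}_q\le\norm{\diag(v)^{-b}x}_2,\qquad
\norm{B}_{2,z}\le\norm{\diag(u)^{-a}B}_F,\qquad
\norm{B}_{q,z}\le\norm{B_{u,v}}_F .
\end{equation}

\begin{proposition}[Lewis weights~\cite{Lewis,CP}]\label{lewis}
Let $p\in[1,2]$, and let $F\subseteq\REAL^d$ be a subspace of dimension at most $m$. There is a weight vector $w$ such that every matrix $U$ whose columns form an orthonormal basis of $\diag(w)^{1/2-1/p}F$ satisfies $\norm{U_{j*}}_2^2\le2mw_j$ for all $j$. It can be computed in deterministic polynomial time.
\end{proposition}
We call $w$ the \emph{$\ell_p$ Lewis weights} of $F$. The factor $2$ leaves room for approximation, and for positive weights on coordinates where $F$ vanishes.

\section{Main Algorithm}
\begin{algorithm}[H]
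\DontPrintSemicolon
\caption{\textsc{Mixed-PCA}$(A,k,r)$; see Theorem~\ref{correct}.}\label{alg}
\SetKwInOut{Input}{Input}\SetKwInOut{Output}{Output}
\Input{$A\in\REAL^{n\times d}$ and integers $0\le r<k$.}
\Output{A matrix $L$ of rank at most $k+r$.}
\eIf{$\rank A\le3k$}{Set $A'\gets A$\;}{
Compute $(u,v)\in\WW_n\times\WW_d$ that minimizes $\Psi(u,v):=\sum_{j=1}^{3k}\ln\sigma_j(A_{u,v})$, up to an additive error of $1$\;\label{lineweights}
Set $A'\gets\svd(A,u,v,3k)$\;}
Let $w'$ be the $\ell_z$ Lewis weights of the column space of $A'$\;
Let $w$ be the $\ell_q$ Lewis weights of the row space of $A'$\;
\Return $L:=\svd(A',w',w,k+r)$\;
\end{algorithm}

\subsection{Algorithm overview}
Write $A=L^*+E$, where $L^*$ is optimal. There are weights under which $\sigma_k(E_{u,v})$ is small, so that $A_{u,v}$ has at most $2k$ large singular values. Minimizing the product of the top $3k$ singular values finds weights that are almost as good. Hence $A-A'$ is small in a weighted operator norm. Since $A'-L^*$ has rank at most $4k$, this is enough to bound $A-A'$ in the mixed norm. The second SVD reduces the rank from $3k$ to $k+r$.

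\section{Proof of correctness}
We first record the properties of Lewis weights that we need.

\begin{proposition}\label{sprop}
In Proposition~\ref{lewis}, let $\alpha:=1/p-1/2$ and $S:=\diag(w)^{-\alpha}U$. Then:
\begin{enumerate}
\item[(i)] $\norm x_p\le\norm{S^Tx}_2$ for every $x\in F$.
\item[(ii)] $\norm{S^TB}_{S_p}\le(2m)^\alpha\norm B_{2,p}$ for every matrix $B$ with $d$ rows. In particular, $\norm{S^Tx}_2\le(2m)^\alpha\norm x_p$ for every $x\in\REAL^d$.
\item[(iii)] $\norm{\diag(v)^\alpha S}_F\le\sqrt{2m}$ for every weight vector $v$.
\end{enumerate}
\end{proposition}
\begin{proof}
For $x\in F$ we have $\norm{S^Tx}_2=\norm{\diag(w)^{-\alpha}x}_2$, so (i) follows from~\eqref{holder}.

By duality, (ii) says that $\norm{SC}_{2,p'}\le(2m)^\alpha\norm C_{S_{p'}}$ for every $C$. For $p=1$ this holds because the rows of $S$ have length at most $\sqrt{2m}$. For $p>1$, Jensen's inequality and $(p'-2)/2=\alpha p'$ give
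\[
\norm{S_{j*}C}_2^{p'}\le w_j^{-\alpha p'}\norm{U_{j*}}_2^{p'-2}\,U_{j*}(CC^T)^{p'/2}U_{j*}^T
\le(2m)^{\alpha p'}U_{j*}(CC^T)^{p'/2}U_{j*}^T .
\]
Sum over $j$ and use $U^TU=I$.

Finally, the square of the left side of (iii) is at most $2m\sum_jv_j^{2\alpha}w_j^{1-2\alpha}\le2m$.
\end{proof}

The next lemma is a factorization result in the style of Grothendieck and Pietsch; see~\cite{Pisier}.

\begin{lemma}\label{exist}
For every $E\in\REAL^{n\times d}$ there is $(u^*,v^*)\in\WW_n\times\WW_d$ with $\sigma_k(E_{u^*,v^*})\le2k^{b-1/2}\norm E_{q,z}$.
\end{lemma}
\begin{proof}
Normalize $\norm E_{q,z}=1$. Let $u^*_i:=\frac12\norm{E_{i*}}_q^z+\frac1{2n}$ and $B:=\diag(u^*)^{-a}E$. Since $2-2az=z$, we have $\norm B_{q,2}^2\le2$. For $v\in\WW_d$, and $0\preceq P\preceq I_n$ with $\trace P\le k$, define
\[
f(v,P):=\sum_jv_j^{-2b}(B^TPB)_{jj}.
\]
This function is convex in $v$ and linear in $P$, and $\max_Pf(v,P)=\sum_{j\le k}\sigma_j(E_{u^*,v})^2$. By the minimax theorem, it suffices to find for each $P$ a vector $v$ with $f(v,P)\le4k^{2b}$.

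Write the $j$th column of $P^{1/2}B$ as $g_jy_j$, where $g_j\ge0$ and $\norm{y_j}_2=1$. We may assume $g\ne0$. Let $\pi_j:=g_j^q/\norm g_q^q$, let $p_i$ be the $i$th row of $P^{1/2}$, and put
\[
C_{ij}:=\pi_j^{1/q'}\langle p_i,y_j\rangle,\qquad t_i:=\sum_j\pi_j\langle p_i,y_j\rangle^2 .
\]
Then $\langle C,B\rangle=\norm g_q$. Since $|\langle p_i,y_j\rangle|\le\norm{p_i}_2$, we have $\norm{C_{i*}}_{q'}^2\le\norm{p_i}_2^{4b}\,t_i^{1-2b}$. Also $\sum_i\norm{p_i}_2^2\le k$ and $\sum_it_i\le1$. By H\"older's inequality $\norm C_{q',2}\le k^b$, and so $\norm g_q\le\sqrt2\,k^b$. For $v_j:=\frac12\pi_j+\frac1{2d}$ we obtain
\[
f(v,P)=\sum_jv_j^{-2b}g_j^2\le2\norm g_q^2\le4k^{2b}.\qedhere
\]
\end{proof}

From now on $L^*$ is an optimal solution, $E:=A-L^*$, and $\Delta:=\norm E_{q,z}$.

\begin{lemma}\label{spectral}
The weights of Line~\ref{lineweights} satisfy $\sigma_{3k}(A_{u,v})\le44\,k^{b-1/2}\Delta$.
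\end{lemma}
\begin{proof}
Let $(u',v')$ be the midpoint of $(u,v)$ and the pair $(u^*,v^*)$ of Lemma~\ref{exist}. Replacing either pair by the midpoint increases every singular value by a factor of at most $2^{a+b}\le2$. Thus $\sigma_j(A_{u',v'})\le2\sigma_j(A_{u,v})$ for $j\le2k$. For $j>2k$, since $\rank L^*\le k$,
\[
\sigma_j(A_{u',v'})\le\sigma_k(E_{u',v'})\le4k^{b-1/2}\Delta .
\]
Substitute these bounds in $\Psi(u,v)\le\Psi(u',v')+1$ and cancel the first $2k$ singular values. This gives $\sigma_{3k}(A_{u,v})^k\le e\cdot4^k(4k^{b-1/2}\Delta)^k$, and $16e<44$.
\end{proof}

\begin{theorem}[Correctness of Algorithm~\ref{alg}]\label{correct}
Let $q,z\in[1,2]$ and $0\le r<k$. The output $L$ of Algorithm~\ref{alg} has rank at most $k+r$, and
\[
\norm{A-L}_{q,z}\le500\,k^{1/q-1/2}\Big(\frac k{r+1}\Big)^{1/z-1/2}\opt_{q,z}(A,k).
\]
\end{theorem}
\begin{proof}
Let $F\subseteq\REAL^d$ be any subspace of dimension at most $4k$, and let $S$ be its matrix from Proposition~\ref{sprop} with $p=q$. By (ii), $\norm{ES}_{2,z}\le(8k)^b\Delta$. If $A'\ne A$, then~\eqref{holder}, (iii) and Lemma~\ref{spectral} give
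\[
\norm{(A-A')S}_{2,z}\le\norm{(A-A')_{u,v}}_\op\,\norm{\diag(v)^bS}_F\le44\sqrt8\,k^b\Delta .
\]
Since $A'-L^*=E-(A-A')$, in either case
\begin{equation}\label{key}
\norm{(A'-L^*)S}_{2,z}\le128\,k^b\Delta .
\end{equation}

First let $F$ be the row space of $A'-L^*$. By (i) and~\eqref{key}, $\norm{A'-L^*}_{q,z}\le128k^b\Delta$. Hence
\begin{equation}\label{first}
\norm{A-A'}_{q,z}\le129\,k^b\Delta .
\end{equation}

Next let $F$ be the row space of $A'$, with the weights $w$. Let $S'$ be the matrix of Proposition~\ref{sprop} for the column space of $A'$, with $p=z$ and the weights $w'$. The matrix $S'^TA'S$ has the same nonzero singular values $\sigma_1\ge\sigma_2\ge\cdots$ as $A'_{w',w}$. Since $S'^TL^*S$ has rank at most $k$, (ii) and~\eqref{key} give
\[
\Big(\sum_{j>k}\sigma_j^z\Big)^{1/z}\le\norm{S'^T(A'-L^*)S}_{S_z}\le\tau:=128\,(8k)^ak^b\Delta .
\]
In particular, $\sigma_{k+r+1}\le(r+1)^{-1/z}\tau$. By~\eqref{holder},
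\[
\norm{A'-L}_{q,z}^2\le\sum_{j>k+r}\sigma_j^2\le\sigma_{k+r+1}^{2-z}\,\tau^z\le(r+1)^{-2a}\tau^2 .
\]
Combining this with~\eqref{first} proves the theorem, since $129+128\sqrt8<500$.
\end{proof}

\section{Running time}
\begin{theorem}[Running time]\label{time}
For fixed rational $q,z\in[1,2]$ and a rational input, Algorithm~\ref{alg} can be implemented in deterministic polynomial time.
\end{theorem}
\begin{proof}
In Line~\ref{lineweights} use the variables $\ln u_i$ and $\ln v_j$. The feasible set is then convex. It contains a cube of side $\ln2$ and is contained in a cube of side $\ln(2nd)$.

Let $C$ be the matrix of $3k\times3k$ minors of $A$. It is nonzero, since $\rank A>3k$. We have $\Psi=\ln\norm{e^XCe^Y}_\op$, where $X$ and $Y$ are diagonal and linear in the variables. This function is convex by the three-lines theorem, because imaginary shifts of $X$ and $Y$ multiply by unitary matrices; cf.~\cite{SO}. It is also $3k$-Lipschitz in the maximum norm. The ellipsoid method~\cite{GLS} therefore minimizes it up to an additive error of $1$ in polynomial time.

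The other steps are two SVDs and two calls to Proposition~\ref{lewis}. It remains to discuss precision. If $\rank A\le k$ we return $A$. Otherwise $\Delta\ge\sigma_{k+1}(A)>0$. The nonzero singular values of a rational matrix of bit length $s$ are at least $2^{-s^{O(1)}}$. So $\Psi$ can be evaluated with polynomially many bits. For the same reason, each truncated SVD may be replaced by a product of two rational factors whose error exceeds the optimum by $2^{-s^{O(1)}}$. The slack in the constants $44$ and $500$ absorbs this.
\end{proof}

\section{Hardness of approximation}\label{hardness}
Let $\rk_\eta(B)$ be the number of singular values of $B$ that exceed $\eta$. We use four standard facts:
\begin{gather}
\rk_{\eta+\eta'}(B+C)\le\rk_\eta(B)+\rk_{\eta'}(C),\qquad \rk_\eta(B)\le\norm B_F^2/\eta^2,\label{rkadd}\\
\rk_{\lambda\eta}(BC)\le\rk_\eta(B)\quad\text{if }\norm C_\op\le\lambda,\label{rkmul}\\
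\rk_{\eta\eta'}(BC)\ge\rk_\eta(B)+\rk_{\eta'}(C)-t\quad\text{if $C$ has $t$ rows}.\label{rksyl}
\end{gather}
For~\eqref{rksyl}, intersect the top right singular space of $B$ with the top left singular space of $C$.

\subsection{Linear equations}
We start from Label Cover~\cite{ALMSS,Raz,Feige}. An instance is a bipartite graph in which each edge $(v,w)$ has a map $\pi_{vw}$ from the labels of $v$ to the labels of $w$. A labeling satisfies the edge if $\pi_{vw}$ maps the label of $v$ to the label of $w$. For every constant $s>0$, it is NP-hard to distinguish satisfiable instances from those in which every labeling satisfies less than an $s$-fraction of the edges. This holds with degrees and label sets whose sizes are bounded in terms of $s$.

The next lemma adapts a reduction of Arora, Babai, Stern and Sweedyk~\cite{ABSS}.

\begin{lemma}\label{eqs}
There is an absolute integer $\kappa$ for which the following problem is NP-hard. The input is an integer $\mu$ and $M$ equations $\sum_{i=1}^Nc_{ei}x_i=\beta_e$, $e\in[M]$, where $c_{ei},\beta_e\in\{0,\pm1\}$ and $N/\kappa\le\mu\le M/3$. Each variable occurs in at most $\kappa$ equations, and each equation has between $1$ and $\kappa$ variables. One has to distinguish between:
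\begin{itemize}
\item[] \textsc{Yes}: some $x\in\{0,1\}^N$ violates at most $2\mu$ equations.
\item[] \textsc{No}: every $x\in\REAL^N$ violates more than $10^4\mu$ equations by more than $1/\kappa$ each.
\end{itemize}
\end{lemma}
\begin{proof}
Let $\ell:=2\cdot10^4$. Take a Label Cover instance with $s=1/(2\ell^2)$, with $\mu$ edges, no isolated vertices, and at most $\Sigma$ labels per vertex. Introduce a variable $x_{v,\sigma}$ for each vertex $v$ and label $\sigma$. Each edge $(v,w)$ contributes one copy of $x_{v,\sigma}=0$ for each $\sigma$, and one copy of $x_{w,\tau}=0$ for each $\tau$. It also contributes $\ell$ copies of each of
\begin{equation}\label{consist}
\sum_\tau x_{w,\tau}=1,\qquad \sum_{\sigma:\,\pi_{vw}(\sigma)=\tau}x_{v,\sigma}=x_{w,\tau}\quad\text{for every }\tau .
\end{equation}
The size conditions hold for a large constant $\kappa\ge4\Sigma^2$. The indicator vector of a satisfying labeling violates two equations per edge.

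Suppose that $x$ violates at most $10^4\mu$ equations by more than $1/\kappa$. At least half of the edges then have fewer than $\ell$ such violations. Give each vertex the list of labels whose variables exceed $1/\kappa$ in absolute value. On each of these edges, both lists have fewer than $\ell$ labels, and~\eqref{consist} holds up to $1/\kappa$. So some $\tau$ has $x_{w,\tau}\ge3/(4\Sigma)$, and some preimage $\sigma$ of $\tau$ has $x_{v,\sigma}\ge1/(2\Sigma^2)$. Both labels are in the lists. Choosing labels from the lists at random satisfies at least a $1/(2\ell^2)$-fraction of the edges in expectation.
\end{proof}

By taking disjoint copies, we may assume that $N$ exceeds any given constant.

\subsection{Random subspaces}
Let $R\ge N$ be a multiple of $32$, and let $d:=NR$. Split $\REAL^d$ into $N$ \emph{blocks} of dimension $R$. For $x\in\REAL^N$ put $D_x:=\bigoplus_ix_iI_R$. Let $Q_1,\dots,Q_N$ be independent, uniformly random $R\times R$ orthogonal matrices. Let $Z_i$ consist of the first $R/8$ columns of $Q_i$, and $Y_i$ of its last $3R/4$ columns. Put $Z:=\bigoplus_iZ_i$ and $Y:=\bigoplus_iY_i$.

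Clearly $Y^TD_xZ=0$. We prove a converse: if $E$ is far from every $D_x$, then $Y^TEZ$ has many non-negligible singular values with overwhelming probability. No bound on $\norm E_\op$ is assumed. The first step is deterministic, and uses the maximal volume principle~\cite{GT}.

Call a pair $X,X'\in\REAL^{d\times t}$ \emph{admissible} if its $2t$ columns are orthonormal, each column lies in a single block, and each of $X,X'$ has at most $R/32$ columns in any block.

\begin{lemma}\label{corner}
For every $E\in\REAL^{d\times d}$ and $\eta>0$ there are $t\ge0$, an admissible pair $X,X'\in\REAL^{d\times t}$, and $x\in\REAL^N$, such that all $t$ singular values of $X'^TEX$ are at least $\eta/N$, and $\rk_{2N\eta}(E-D_x)\le129t$.
\end{lemma}
\begin{proof}
Choose $t$ and an admissible pair that maximize $\eta^{-t}|\det(X'^TEX)|$. The empty pair has value $1$, so $K:=X'^TEX$ is invertible.

Deleting one column from each of $X$ and $X'$ cannot increase the value. By Cramer's rule, every entry of $K^{-1}$ is at most $1/\eta$ in absolute value. This remains true after any orthogonal change of the columns of $X$, or of $X'$, within a block. So each of the $N^2$ blocks of $K^{-1}$ has operator norm at most $1/\eta$. Hence $\norm{K^{-1}}_\op\le N/\eta$, which is the first claim.

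If $X$ or $X'$ has $R/32$ columns in block $i$, let $V_i:=\{0\}$. Otherwise, let $V_i$ be the subspace of block $i$ that is orthogonal to $X$ and $X'$. The space $V:=\bigoplus_iV_i$ has codimension at most $32\cdot2t$. Let $\Pi$ be the orthogonal projection onto $V$, and let $E':=E-EXK^{-1}X'^TE$.

Take orthogonal unit vectors $y\in V_i$ and $y'\in V_j$. Appending $y$ to $X$ and $y'$ to $X'$ gives an admissible pair, and multiplies the determinant by $y'^TE'y$. By maximality,
\begin{equation}\label{entry}
|y'^TE'y|\le\eta .
\end{equation}
Thus each off-diagonal block of $\Pi E'\Pi$ has norm at most $\eta$. On $V_i$, both the skew and the symmetric part of the diagonal block satisfy~\eqref{entry}. So the skew part has norm at most $\eta$. For the symmetric part, let $y,y'$ be the normalized sum and difference of its two extreme eigenvectors. Then~\eqref{entry} shows that its eigenvalues lie within $\eta$ of some number $x_i$.

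Therefore $\norm{\Pi(E'-D_x)\Pi}_\op\le2N\eta$. This matrix differs from $E-D_x$ by a matrix of rank at most $t+2\cdot64t$.
\end{proof}

A \emph{Gaussian block matrix} is block diagonal with $N$ blocks, whose entries are independent centered Gaussians of variance $1/R$. For $s\le s'$, the singular values of an $s\times s'$ block are within $\sqrt{s/R}+\tau$ of $\sqrt{s'/R}$, except with probability $2e^{-R\tau^2/2}$~\cite{DS}. Since $R\ge N$ is large, with probability at least $1/2$ this holds in all blocks with $\tau=0.01$.

\begin{lemma}\label{gauss}
Let $W$ be a Gaussian block matrix with $t\ge1$ rows, whose blocks have at most $R/32$ rows and at least $R/8$ columns. For all fixed matrices $K,C$ and every $\theta>0$,
\[
\Pr\Big[\rk_{\theta/24}(KW+C)<\tfrac12\big(\rk_\theta(K)-t/4\big)\Big]\le e^{-Rt/2304}.
\]
\end{lemma}
\begin{proof}
The function $\phi(W):=\big(\sum_{j\le t}\max\{0,\frac16-\sigma_j(W)\}^2\big)^{1/2}$ is $1$-Lipschitz in the Frobenius norm. It vanishes with probability at least $1/2$, since $\sqrt{1/8}-\sqrt{1/32}-0.01>1/6$. By Gaussian concentration~\cite{DS}, $\phi(W)<\sqrt t/24$ except with probability $e^{-Rt/1152}$. In that case $\rk_{1/12}(W)\ge3t/4$, and~\eqref{rksyl} gives
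\begin{equation}\label{centered}
\rk_{\theta/12}(KW)\ge\rk_\theta(K)-t/4 .
\end{equation}
Suppose that the event in the lemma holds for two independent copies $W_1,W_2$. By~\eqref{rkadd}, inequality~\eqref{centered} then fails for $(W_1-W_2)/\sqrt2$, which is distributed as $W$. So the square of the probability in the lemma is at most $e^{-Rt/1152}$.
\end{proof}

\begin{lemma}[Near invariance]\label{invariant}
Let $E\in\REAL^{d\times d}$ and $\rho>0$ be fixed. If $\rk_{2/N}(E-D_x)>2064\rho$ for every $x\in\REAL^N$, then
\[
\Pr\big[\rk_{2/N^4}(Y^TEZ)\le\rho\big]\le6e^{-R\rho/144}.
\]
\end{lemma}
\begin{proof}
Apply Lemma~\ref{corner} with $\eta=N^{-2}$. Since $2064=129\cdot16$, we have $t>16\rho$. Let $K:=X'^TEX$ and $\theta:=1/(2N^3)$, so that $\rk_\theta(K)=t$. Put $p_0:=e^{-Rt/2304}\le e^{-R\rho/144}$.

Generate the first $R/4$ columns of each $Q_i$ by applying Gram--Schmidt to a Gaussian block matrix $\Gamma$ with $R\times(R/4)$ blocks. The columns of $Y$ span the orthogonal complement of the columns of $\Gamma$. The matrices $X^T\Gamma$ and $\Gamma^\perp:=(I-XX^T)\Gamma$ are independent. Let $\Pi$ be the orthogonal projection onto the vectors that are orthogonal to the columns of both $X$ and $\Gamma^\perp$. Then $\Pi$ depends only on $\Gamma^\perp$, and $\Pi=\Pi YY^T$.

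\emph{Step 1: $\Pi EX$ has large rank.} Suppose that $X$ has $t_i$ columns in block $i$. In that block, the range of $\Pi$ is a uniformly random subspace of dimension $3R/4-t_i\ge R/8$ orthogonal to $X$. Different blocks are independent. For this step we may therefore take $\Pi$ to be the projection onto the column space of $\Gamma'':=(I-XX^T)\Gamma'$, where $\Gamma'$ is a Gaussian block matrix with $R\times(3R/4-t_i)$ blocks. We have
\[
X^TE^T\Gamma''=K^T(X'^T\Gamma')+X^TE^T(I-XX^T-X'X'^T)\Gamma' .
\]
The last term is independent of $X'^T\Gamma'$. By Lemma~\ref{gauss}, $\rk_{\theta/24}(X^TE^T\Gamma'')\ge3t/8$ except with probability $p_0$. The event $\norm{\Gamma''}_\op\le3$ has probability at least $1/2$, and it is independent of $\Pi$ by rotation invariance. Since $\Gamma''=\Pi\Gamma''$, inequality~\eqref{rkmul} gives
\[
\Pr\big[\rk_{\theta/72}(\Pi EX)<3t/8\big]\le2p_0 .
\]

\emph{Step 2: $Y^TEZ$ has large rank.} Let $\Gamma_0$ consist of the first $R/8$ columns of each block of $\Gamma$. Given $\Gamma^\perp$, we have $\Pi E\Gamma_0=(\Pi EX)(X^T\Gamma_0)+C$, where $\Pi EX$ and $C$ are fixed. By Step 1 and Lemma~\ref{gauss}, except with probability $3p_0$,
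\[
\rk_{\theta/(72\cdot24)}(\Pi E\Gamma_0)\ge\tfrac12\big(3t/8-t/4\big)=t/16>\rho .
\]
Now $\Gamma_0=ZU$, where the Gram--Schmidt factor $U$ is independent of $Q_1,\dots,Q_N$. Also $\norm U_\op\le3$ with probability at least $1/2$. Since $\Pi E\Gamma_0=\Pi Y(Y^TEZ)U$, inequality~\eqref{rkmul} gives $\Pr[\rk_{\theta/72^2}(Y^TEZ)\le\rho]\le6p_0$. Finally, $\theta/72^2\ge2/N^4$ for large $N$.
\end{proof}

\subsection{The reduction}
\begin{theorem}[Hardness]\label{hard}
There is an absolute constant $c>0$ with the following property. Let $q\in[1,2)$, $z\in[1,\infty]$ and $0<\eps<1/q-1/2$. Suppose that a randomized polynomial-time algorithm, given a rational matrix $A$ and an integer $k$, returns with probability at least $2/3$ a matrix $L$ with
\[
\rank L\le(1+c)k\qquad\text{and}\qquad\norm{A-L}_{q,z}\le k^{1/q-1/2-\eps}\opt_{q,z}(A,k).
\]
Then $\mathrm{NP}\subseteq\mathrm{BPP}$.
\end{theorem}
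\begin{proof}
\emph{Construction.} Take a system from Lemma~\ref{eqs}. Let $T:=N^{\lceil10/\eps\rceil}$, $R:=32\kappa T$ and $d:=NR$, and draw $Q_i,Y,Z$ as above. Each $Q_i$ has $R/8\ge\kappa T$ columns outside $Y_i$ and $Z_i$. Assign $T$ of them to each equation $e$ that contains $x_i$, using disjoint sets for different equations. View these columns as a matrix $Q_{i,e}\in\REAL^{d\times T}$. If equation $e$ has $s_e$ variables, put
\[
P_e:=s_e^{-1/2}\sum_{i:\,c_{ei}\ne0}c_{ei}Q_{i,e},\qquad P'_e:=s_e^{-1/2}\sum_{i:\,c_{ei}\ne0}Q_{i,e}.
\]
The matrices $G:=[P_1,\dots,P_M,Y]$ and $G':=[P'_1,\dots,P'_M,Z]$ have orthonormal columns. Let $B:=\big(\bigoplus_e(\beta_e/s_e)I_T\big)\oplus0$, where the zero block has size $(3d/4)\times(d/8)$. For every $x\in\REAL^N$,
\begin{equation}\label{payload}
B-G^TD_xG'=\Big(\bigoplus_{e}\frac{\beta_e-\sum_ic_{ei}x_i}{s_e}\,I_T\Big)\oplus0 .
\end{equation}

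Let $n:=13d/8$ and $h:=7d/8-MT$. Since $MT\le\kappa NT=d/32$, we have $h>0$. Let $\bar G$ be $G$ padded with zero rows to height $n$. Complete $\bar G$ and $G'$ to orthogonal matrices $[\bar G,H]$ and $[G',H']$. Both $H$ and $H'$ have $h$ columns. The instance is
\[
A:=\bar GBG'^T+d^8HH'^T\in\REAL^{n\times d},\qquad k:=h+2\mu T\le d .
\]
Put $c:=1/(32\kappa^2)$. Then $ck\le NT/\kappa\le\mu T$, so $(1+c)k\le h+3\mu T$.

Let $E\in\REAL^{n\times d}$ satisfy $\norm E_\op\le d^2$. Writing $A-E$ in the two bases and taking a Schur complement gives
\begin{equation}\label{schur}
\rank(A-E)=h+\rank\big(B-\bar G^TEG'-\Xi(E)\big),
\end{equation}
where $\Xi(E):=\bar G^TEH'\,(d^8I-H^TEH')^{-1}H^TEG'$. Note that $\norm{\Xi(E)}_\op\le2d^{-4}$.

\emph{The \textsc{Yes} case.} Let $x\in\{0,1\}^N$ violate at most $2\mu$ equations, and let $\bar D$ be $D_x$ padded with zero rows. Put $E:=\bar D-\bar G\,\Xi(\bar D)\,G'^T$. Then $\Xi(E)=\Xi(\bar D)$. By~\eqref{schur} and~\eqref{payload}, $\rank(A-E)\le k$. Hence
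\begin{equation}\label{yes}
\opt_{q,z}(A,k)\le d^{1/z}+1 .
\end{equation}

\emph{The \textsc{No} case.} Let $\mathcal N$ be the set of $d\times d$ matrices $\hat E$ whose entries are integer multiples of $N^{-5}d^{-1/2}$, with $\norm{\hat E}_{1,1}\le N^{-9}d^{3/2}$. These correspond to vectors $y\in\mathbb Z^{d^2}$ with $\norm y_1\le\lambda d^2$, where $\lambda:=N^{-4}$. Therefore
\[
|\mathcal N|\le\lambda^{-\lambda d^2}\sum_{y\in\mathbb Z^{d^2}}\lambda^{\norm y_1}
=\Big(\lambda^{-\lambda}\,\frac{1+\lambda}{1-\lambda}\Big)^{d^2}\le e^{4d^2/N^2}.
\]
Let $\rho:=4\mu T$, so that $R\rho\ge d^2/(8\kappa^2N)$. Apply Lemma~\ref{invariant} and a union bound over $\mathcal N$. With probability $1-o(1)$, every $\hat E\in\mathcal N$ satisfies
\begin{equation}\label{good}
\rk_{2/N^4}(Y^T\hat EZ)\le\rho\quad\Longrightarrow\quad\rk_{2/N}(\hat E-D_x)\le2064\rho\ \text{ for some }x\in\REAL^N .
\end{equation}

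Assume this event. Suppose that some $E\in\REAL^{n\times d}$ has $\rank(A-E)\le h+3\mu T$ and $\norm E_{1,1}\le N^{-9}d^{3/2}$. Let $E_0$ consist of its first $d$ rows. By~\eqref{schur}, $\rk_{1/N^4}(B-G^TE_0G')\le3\mu T$.

Round the entries of $E_0$ towards zero to obtain $\hat E\in\mathcal N$. Then $\norm{E_0-\hat E}_F\le N^{-5}\sqrt d$, and so $\rk_{1/N^4}(E_0-\hat E)\le d/N^2\le\mu T$. By~\eqref{rkadd},
\begin{equation}\label{lowrank}
\rk_{2/N^4}(B-G^T\hat EG')\le\rho .
\end{equation}
The matrix in~\eqref{lowrank} has $-Y^T\hat EZ$ as a submatrix, so~\eqref{good} supplies a vector $x$. Using~\eqref{rkadd} again,
\[
\rk_{3/N}(B-G^TD_xG')\le2065\rho=8260\,\mu T .
\]
But by~\eqref{payload} and the \textsc{No} condition, this matrix has more than $10^4\mu T$ singular values above $1/\kappa^2>3/N$. This is a contradiction.

Thus every $L$ of rank at most $(1+c)k$ has $\norm{A-L}_{1,1}>N^{-9}d^{3/2}$. By H\"older's inequality and $n\le2d$,
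\begin{equation}\label{no}
\norm{A-L}_{q,z}\ge d^{1/q-1}n^{1/z-1}\norm{A-L}_{1,1}>\tfrac12N^{-9}d^{1/q-1/2}\,d^{1/z}.
\end{equation}

\emph{Conclusion.} We may choose $H,H'$ for the case $Q_i=I$ and rotate them together with the blocks. Then $A=(Q\oplus I)A_0Q^T$, where $Q:=\bigoplus_iQ_i$ and $A_0$ is deterministic. Sampling $Q$ to inverse polynomial accuracy gives, with probability $1-o(1)$, a rational matrix $\tilde A$ with $\norm{\tilde A-A}_{1,1}\le1$. This takes polynomial time and changes each of~\eqref{yes} and~\eqref{no} by at most $1$. Since $d^\eps\ge N^{10}$, the ratio of the two resulting bounds is at least
\[
\frac{d^{1/q-1/2}}{12N^9}>2k^{1/q-1/2-\eps}.
\]
Running the assumed algorithm on $(\tilde A,k)$ and evaluating its error therefore decides the problem of Lemma~\ref{eqs} with bounded error probability.
\end{proof}

Theorems~\ref{correct}, \ref{time} and~\ref{hard} together answer the question of Section~\ref{intro}.

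\begin{corollary}[Approximation threshold]\label{main}
Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and fix rational $q\in[1,2)$ and $z\in[1,2]$. In each of the following settings, the factor $O(k^{1/q-1/2})$ is attainable in deterministic polynomial time, and no polynomial-time algorithm attains $k^{1/q-1/2-\eps}$ for any fixed $\eps>0$.
\begin{enumerate}
\item[(i)] $z=2$, with output rank at most $k$.
\item[(ii)] Any $z\in[1,2]$, with output rank at most $(1+\delta)k$ for a fixed $\delta\in(0,c]$. This includes entrywise $\ell_q$ low-rank approximation.
\end{enumerate}
\end{corollary}
\begin{proof}
The lower bounds are Theorem~\ref{hard}. For the upper bounds, take $r=0$ in (i) and $r=\lfloor\delta k\rfloor$ in (ii). In the second case $k/(r+1)\le1/\delta$.
\end{proof}

\appendix
\section{Arbitrary norms}
Let $\norm\cdot$ be a norm on $\REAL^d$, given by an evaluation oracle, with $\norm x_2\le\norm x\le\gamma\norm x_2$ for a known $\gamma$. Let $\norm\cdot_*$ be its dual norm, and put $\mathrm{cost}(B):=(\sum_i\norm{B_{i*}}^2)^{1/2}$. The algorithm below performs an update of Khachiyan's type for the John ellipsoid~\cite{Kh} on the optimal subspace, without knowing that subspace.

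\begin{theorem}\label{anynorm}
A matrix $L$ of rank at most $k$ with $\mathrm{cost}(A-L)\le20\sqrt k\,\min_{\rank L^*\le k}\mathrm{cost}(A-L^*)$ can be computed deterministically, in time polynomial in the size of $A$ and in $\log\gamma$.
\end{theorem}
\begin{proof}
We may assume $\rank A>k$. Start with $W:=I_d$, and repeat the following steps $\lceil k\log_2\gamma\rceil+1$ times.
\begin{enumerate}
\item Let $P$ be the projection onto the top $k$ left singular vectors of $AW^{1/2}$.
\item Find $V,Z\in\REAL^{n\times d}$ with $PZ=0$, $\sum_i\norm{Z_{i*}}_*^2\le1$ and $\langle Z,A\rangle\ge\frac12\mathrm{cost}(A-PV)$.
\item Replace $W$ by $(1-\frac1{2k})W+\frac1{2k}Z^TZ$.
\end{enumerate}
Return the best of the matrices $PV$. Step 2 asks for approximate solutions of the convex program $\min_V\mathrm{cost}(A-PV)$ and of its dual, which the ellipsoid method finds~\cite{GLS}.

Let $L^*=CF^T$ be optimal, where $F\in\REAL^{d\times k}$ has orthonormal columns. Put $E:=A-L^*$ and $\Delta:=\mathrm{cost}(E)$. Step 3 preserves the inequality $x^TWx\le\norm x^2$. Hence $\norm{EW^{1/2}}_F\le\Delta$, and the choice of $P$ gives $\norm{(I-P)AW^{1/2}}_F\le\Delta$. With $J:=F^TWF$, it follows that
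\[
\norm{(I-P)CJ^{1/2}}_F=\norm{(I-P)L^*W^{1/2}}_F\le2\Delta .
\]
Suppose that $\mathrm{cost}(A-PV)>20\sqrt k\,\Delta$ in some round. Since $\langle Z,E\rangle\le\Delta$ and $PZ=0$,
\[
9\sqrt k\,\Delta\le\langle Z,L^*\rangle=\langle ZF,(I-P)C\rangle\le2\Delta\,\norm{ZFJ^{-1/2}}_F .
\]
Step 3 then multiplies $\det J$ by at least
\[
\Big(1-\frac1{2k}\Big)^k\Big(1+\frac{\norm{ZFJ^{-1/2}}_F^2}{2k}\Big)>4 .
\]
Initially $\det J=1$, and always $\det J\le\gamma^{2k}$. So this cannot happen in every round.
\end{proof}

By Theorem~\ref{hard} with $q=1$ and $z=2$, the exponent $1/2$ cannot be improved unless $\mathrm{NP}\subseteq\mathrm{BPP}$.

\end{document}
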